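\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{algorithm,algpseudocode}
\nolinenumbers
\hideLIPIcs

\title{A one-lemma proof of canonicity for Tree Decision Diagrams}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Computing methodologies~Knowledge representation and reasoning}
\keywords{Knowledge compilation, canonicity, factor width, treewidth}

\newcommand{\row}{\mathsf{row}}
\newcommand{\fw}{\mathsf{fw}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\col}{\mathsf{col}}

\begin{document}
\maketitle

\begin{abstract}
Capelli, Choi, Mengel, Mu\~noz and Van den Broeck introduced Tree Decision Diagrams (TDD) and showed that, for a fixed vtree, every Boolean function has a canonical minimal TDD, which is described by its subfunctions and can be computed from any equivalent TDD on that vtree. We derive all of this from one lemma, proved by a chain of three equivalences. The resulting algorithm minimizes a TDD of width $k$ on $n$ variables in time $O(k^2n)$. We also recover that CNF formulas of primal or incidence treewidth $k$ have TDDs of FPT size, with width $2^{2^{O(k)}}$. We show that doubly exponential width is necessary in the worst case, so the singly exponential width bounds stated in their preprint do not hold.
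\end{abstract}

\section{Introduction}

A language for \emph{knowledge compilation} is judged by how small its representations are and by what can be done with them efficiently~\cite{DM02}. OBDD owes much of its success to one such operation. Once the variable order is fixed, any diagram can be quickly reduced to a smallest one, and the result depends only on the function represented~\cite{Bryant86}. This makes equivalence easy to test, and it keeps intermediate results small when a formula is compiled clause by clause.

Capelli, Choi, Mengel, Mu\~noz and Van den Broeck~\cite{CCMMV26} carried this property over from variable orders to vtrees with their Tree Decision Diagrams (TDD). Their main result, which gives their paper its title, is the following~\cite[Theorems 7--9]{CCMMV26}.\footnote{All theorem numbers and statements quoted from~\cite{CCMMV26} are those of the arXiv version of April 2026.} At each vtree node, a TDD for $f$ needs as many nodes as $f$ has non-trivial subfunctions there. Exactly one TDD meets all these bounds, and it can be computed from any TDD of width $k$ on $n$ variables in time $\mathrm{poly}(k)\cdot n$.

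Their proof has two halves. The first introduces certificates, shows that they are unique, and exchanges parts of them to obtain the lower bound. The second contracts twin nodes until none remain, and reaches a contradiction at a highest vtree node that still has too many nodes. One can instead follow the Myhill--Nerode theorem for trees~\cite{Kozen92}. There one shows that having the same subfunction is a congruence, builds the quotient, shows that every diagram refines it, and then justifies an algorithm. This quotient is essentially the canonical circuit of Bova and Szeider~\cite{BS17}. Berkholz, Micun and Razgon~\cite{BMR26} build it bottom-up with the help of an equivalence test.

In this paper, we show that a single local step is enough. We view a TDD as a tree of multiplication tables. If the entries of a table stand for subfunctions, then so do its rows. Going down from the root, we therefore delete blank rows and merge equal ones, and we end with a diagram that depends only on the function. Since we never added anything, that diagram is minimal. The argument needs no certificates, contexts or congruence, no separate lower bound, and no iteration to a fixed point.

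The step itself has precedents. Level-by-level reduction is due to Bryant~\cite{Bryant86} for OBDD and to Revuz~\cite{Revuz92} for acyclic automata. For a related model, Sistla, Chaudhuri and Reps~\cite[Section~3.2]{SCR26} deduce from the Myhill--Nerode theorem that minimality passes from one level to the next one down. The closest algorithm is the two-pass minimization of tree tensor networks by de Colnet and Szeider~\cite[Proposition~3.2]{CS26}, which uses linear dependence where we use equality and is analysed with context matrices. Our contribution is to prove the local step directly, as an equivalence, and to obtain the rest of the theorem from it.

We then revisit the application to bounded treewidth. We reprove the analysis of bottom-up compilation and the existence of TDDs of FPT size for CNF formulas. We do not obtain the singly exponential widths of~\cite[Theorems 12--16]{CCMMV26}, and we show that these bounds are false.

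After fixing notation in \cref{sec:prelim}, we describe TDDs by tables in \cref{sec:tdd} and prove the main theorem in \cref{sec:min}. \Cref{sec:comp} treats compilation. Its two statements marked $(\star)$ are proved in the appendix, and the main theorem does not depend on them.

\section{Preliminaries}\label{sec:prelim}

\textbf{Assignments and subfunctions.} We write $2^Y$ for the set of Boolean assignments to $Y$, and $\tau\times\sigma$ for the union of two assignments with disjoint domains. Let $f\colon 2^X\to\{0,1\}$ and $Y\subseteq X$. Each $\tau\in 2^Y$ defines the \emph{$Y$-subfunction} $f[\tau]\colon\sigma\mapsto f(\tau\times\sigma)$ over $X\setminus Y$. It is \emph{non-trivial} if it is not the constant $0$.

\textbf{Vtrees.} A \emph{vtree} $T$ over $X$ is a rooted full binary tree whose leaves are the variables of $X$. We write $X_t$ for the set of variables below a node $t$, and $S_t$ for the number of non-trivial $X_t$-subfunctions of $f$. The \emph{factor width} of $f$ on $T$ is $\fw(f,T)=\max_t S_t$~\cite{BS17,CCMMV26}.

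\textbf{CNF formulas and treewidth.} A CNF formula $F$ is a set of clauses. A partial assignment \emph{satisfies} a clause $c$ if it makes one of its literals true, and $\var(c)$ is the set of variables of $c$. The \emph{primal graph} of $F$ joins two variables that share a clause. The \emph{incidence graph} joins each clause to its variables. A \emph{tree decomposition} of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing a given vertex form a non-empty subtree. Its width is the largest bag size minus one, and the \emph{treewidth} is the least possible width. The treewidth of a circuit is that of its underlying graph.

\section{Tree Decision Diagrams as tables}\label{sec:tdd}

We use the definition of~\cite{CCMMV26}. A \emph{TDD $C$ respecting $T$} has a set $N_t$ of \emph{$t$-nodes} for each node $t$ of $T$, subject to the following.
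\begin{itemize}
\item If $t$ is the leaf $x$, each $t$-node has a label in $\{x,\neg x,0,1\}$ and has the models of that label. No two $t$-nodes share a model.
\item If $t$ has children $u,v$, the $t$-nodes $g$ have pairwise disjoint sets of \emph{inputs} $E(g)\subseteq N_u\times N_v$. The models of $g$ are the assignments $\tau\times\sigma$ where $\tau$ is a model of $a$ and $\sigma$ is a model of $b$ for some $(a,b)\in E(g)$.
\end{itemize}
One node at the root is the \emph{output}, and $C$ computes the function whose models are those of the output. The \emph{width} of $C$ is $\max_t|N_t|$, and its \emph{size} is $|C|=\sum_g|E(g)|$.

\textbf{Tables.} As the sets $E(g)$ are disjoint, the inputs at $t$ form a multiplication table. We put $a\cdot b=g$ if $(a,b)\in E(g)$. In all other cases, including $a=\bot$ or $b=\bot$, we put $a\cdot b=\bot$. The \emph{row} of $a\in N_u\cup\{\bot\}$ is
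\[
\row(a)=(a\cdot b)_{b\in N_v},
\]
and it is \emph{blank} if all its entries are $\bot$. The two children play symmetric roles, so the row of a $v$-node means its row in the transposed table.

\textbf{Runs.} Each $\tau\in2^{X_t}$ \emph{reaches} an element $C(\tau)$ of $N_t\cup\{\bot\}$. At a leaf, this is the node that $\tau$ satisfies, or $\bot$ if there is none. At a node with children $u,v$, it is given by
\begin{equation}\label{eq:run}
C(\tau\times\sigma)=C(\tau)\cdot C(\sigma)\qquad(\tau\in2^{X_u},\ \sigma\in2^{X_v}).
\end{equation}
We call this map on $2^{X_t}$ the \emph{run at $t$}. The models of a node $g$ are exactly the assignments that reach it. This is clear at the leaves, and by induction $\tau\times\sigma$ is a model of $g$ if and only if $(C(\tau),C(\sigma))\in E(g)$.

\section{Minimization and canonicity}\label{sec:min}

Let $C$ compute $f$. We say that $C$ is \emph{exact at $t$} if, for all $\tau,\tau'\in2^{X_t}$,
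\[
C(\tau)=C(\tau')\iff f[\tau]=f[\tau']
\qquad\text{and}\qquad
C(\tau)=\bot\iff f[\tau]=0.
\]
To \emph{clean} a non-root node $u$ of $T$, we delete the $u$-nodes with a blank row and merge the $u$-nodes with equal rows. A merged node keeps the common row. It takes the union of the inputs or, at a leaf, the disjunction of the labels. Cleaning passes exactness from a parent to its child.

\begin{lemma}\label{lem:row}
Let $u$ be a child of $t$. Suppose that $C$ is exact at $t$ and that every node of $C$ has a model. After cleaning $u$, the TDD is exact at $u$, every node still has a model, and the run is unchanged at all vtree nodes other than $u$.
\end{lemma}
\begin{proof}
Let $v$ be the sibling of $u$, and let $\tau,\tau'\in2^{X_u}$. Before cleaning, we have
\begin{align*}
f[\tau]=f[\tau']
&\iff f[\tau\times\sigma]=f[\tau'\times\sigma]\ \text{ for all }\sigma\in2^{X_v}\\
&\iff C(\tau)\cdot C(\sigma)=C(\tau')\cdot C(\sigma)\ \text{ for all }\sigma\in2^{X_v}\\
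&\iff \row(C(\tau))=\row(C(\tau')).
\end{align*}
The second step is exactness at $t$ together with~\eqref{eq:run}. The third holds because every $v$-node is some $C(\sigma)$, while $C(\sigma)=\bot$ makes both products $\bot$. The same steps show that $f[\tau]=0$ if and only if $\row(C(\tau))$ is blank.

After cleaning, $\tau$ reaches $\bot$ if this row is blank, and otherwise the unique $u$-node that has this row. So the new TDD is exact at $u$, and each $u$-node has a model. The row reached by $\tau$ is the same as before. By~\eqref{eq:run}, the run is therefore unchanged at $t$, and hence above $t$. At the remaining vtree nodes, nothing on which the run depends was modified.
\end{proof}

\begin{algorithm}[t]
\caption{Minimization of a TDD that has a model.}\label{alg:min}
\begin{algorithmic}[1]
\State Delete the nodes without a model, and the pairs that contain them.
\State Delete all nodes at the root except the output.
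\State Clean each non-root node of $T$ once, parents before children.
\end{algorithmic}
\end{algorithm}

Applying the lemma from the root down, as in \cref{alg:min}, gives the main theorem.

\begin{theorem}\label{thm:main}
Let $T$ be a vtree over $X$, and let $f\neq0$ be a Boolean function over $X$. There is a TDD $C_f$ that respects $T$, computes $f$, and has exactly $S_t$ $t$-nodes for every $t$. Moreover, let $C$ be any TDD that respects $T$ and computes $f$, and let $k$ be its width.
\begin{enumerate}
\item \Cref{alg:min} turns $C$ into $C_f$, up to isomorphism, in time $O(k^2|X|)$.
\item $C$ has at least $S_t$ $t$-nodes for every $t$, and $|C|\geq|C_f|$.
\item If $C$ has exactly $S_t$ $t$-nodes for every $t$, then $C$ is isomorphic to $C_f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Some TDD computes $f$: take one $t$-node for each assignment in $2^{X_t}$, put $\tau\cdot\sigma=\tau\times\sigma$, and merge the models of $f$ at the root. Now run the algorithm on any TDD $C$ for $f$. After line~2, every node has a model and the TDD is exact at the root. By \cref{lem:row}, the final TDD computes $f$, is exact everywhere, and has a model for every node.

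Its $t$-nodes are thus in bijection with the non-trivial $X_t$-subfunctions: give the name $f[\tau]$ to the node reached by $\tau$, and the name $0$ to $\bot$. By~\eqref{eq:run}, the tables then read
\[
f[\tau]\cdot f[\sigma]=f[\tau\times\sigma].
\]
The leaf node named $h$ has the models $\{\tau\mid f[\tau]=h\}$, and the output is the only node at the root. This description involves only $f$ and $T$, so the result is the same TDD $C_f$ for every $C$. Deleting and merging nodes increases neither $|N_t|$ nor the size, which proves the second item. If $|N_t|=S_t$ for all $t$, then nothing was deleted or merged, which proves the third.

It remains to bound the time. Store each table as an array of at most $k^2$ cells. Line~1 is one bottom-up scan, since a node has a model if and only if it has a label other than $0$, or an input whose two nodes have models. Cleaning $u$ takes a radix sort of at most $k$ rows of length at most $k$ over at most $k+1$ symbols, and an update of the tables at $u$ and its parent. Both tasks cost $O(k^2)$ per vtree node on a unit-cost RAM.
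\end{proof}

The scan in line~1 also detects the remaining case $f=0$. The minimal TDD $C_0$ is then the output alone, with no input (or with label $0$ if $|X|=1$).

\textbf{Twin contraction.} Capelli et al.\ minimize by merging \emph{twins} in an arbitrary order. In our terms, twins are two $u$-nodes with equal rows. The correctness of their procedure~\cite[Theorem~8]{CCMMV26} follows as well, with the understanding that nodes without a model are discarded first.

\begin{corollary}
Let $C$ compute $f$, and suppose that every node has a model and can be reached from the output by following inputs. Merging twins in any order until none remain yields $C_f$.
\end{corollary}
\begin{proof}
At the start, every node has a model, no node has a blank row, and the output is alone at the root. Merging twins preserves these properties. It also preserves $f$, since each assignment reaches the same row as before. At the end, \cref{alg:min} has nothing to delete or merge, so the TDD is already $C_f$.
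\end{proof}

\section{Bottom up compilation}\label{sec:comp}

A bottom-up compiler conjoins the clauses of a formula one at a time and minimizes after each step. \Cref{thm:main} gives the analysis of~\cite[Theorem~11]{CCMMV26} with an explicit polynomial. Throughout, subformulas of $F$ are regarded as functions of all the variables of $F$.

\begin{theorem}\label{thm:bottomup}
Let $F=c_1\wedge\dots\wedge c_m$ be a CNF formula, and let $T$ be a vtree over its $n$ variables. Suppose that $w\geq1$ and that $\fw(c_1\wedge\dots\wedge c_i,T)\leq w$ for all $i$. Then bottom-up compilation computes the canonical TDD of $F$ in time $O(w^2mn)$.
\end{theorem}
\begin{proof}
Start from the TDD of width $1$ for the constant $1$. To conjoin the current TDD $C$ with a clause $c$, split each node $g$ into $(g,1)$ and $(g,0)$. These are to hold the models of $g$ that do and do not satisfy $c$, respectively. At a leaf, this determines the labels. Elsewhere it is achieved by setting $(a,i)\cdot(b,j)=(a\cdot b,\,i\vee j)$ whenever $a\cdot b\neq\bot$. Take $(o,1)$ as the output, where $o$ is the output of $C$. The new TDD has width at most $2w$. By \cref{thm:main}, it is minimized in time $O(w^2n)$, and its width is then at most $w$ again.
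\end{proof}

\textbf{Bounded primal and incidence treewidth.} Bova and Szeider~\cite{BS17} showed that factor width is at most doubly exponential in circuit treewidth. For CNF formulas, a standard rectangle argument suffices. Guessing one bit for each element of a bag makes the two sides of that bag independent. Every subfunction is then a disjunction of some of at most $2^{k+1}$ fixed functions.

\begin{theorem}[$\star$]\label{thm:upper}
Let $F$ be a CNF formula with $n$ variables, $m$ clauses, and primal or incidence treewidth $k$. There is a vtree $T$ such that $\fw(F',T)\leq 2^{2^{k+1}}$ for every $F'\subseteq F$. A TDD for $F$ of at most this width can be computed in time $2^{2^{O(k)}}mn$.
\end{theorem}

A TDD of width $w$ has size at most $w^2n$, so this proves the FPT size bound announced in the abstract of~\cite{CCMMV26}.

\textbf{The dependence on treewidth.} Theorems 12--14 of~\cite{CCMMV26} state width $2^k$ for CNF formulas, and their Theorems 15 and 16 state width $2^{O(k)}$ for circuits. The argument for primal treewidth counts the subfunctions obtained when a whole bag is assigned. In the vtree, however, a set $X_t$ may leave part of the bag unassigned, and a subfunction can then be an arbitrary function of that part. This is the familiar behaviour of the multiplexer~\cite{CCMMV26,CS26}. We show that in general no choice of vtree avoids it.

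\begin{theorem}[$\star$]\label{thm:lower}
For every $k\geq1$, there is a CNF formula $F$ of primal and incidence treewidth at most $k+1$ such that $\fw(F,T)\geq2^{2^k-1}$ for every vtree $T$. Hence every TDD for $F$ has at least this width. Moreover, $F$ is computed by a circuit of treewidth at most $2k+2$.
\end{theorem}

For instance, $k=3$ gives a formula of treewidth at most $4$ that needs width at least $128$. The formula consists of a large ternary tree and $k$ address variables. In a vtree of small factor width, a subtree without address variables can contain only small connected pieces of the ternary tree. The vtree then behaves like a variable order, and a large ternary tree has a large cut in every order.

\section{Conclusion}

For a fixed vtree, the existence, uniqueness, minimality and efficient computation of the canonical TDD all follow from \cref{lem:row}. Bottom-up compilation yields TDDs of FPT size for CNF formulas of bounded treewidth, and the worst-case width for treewidth $k$ is $2^{2^{\Theta(k)}}$. The formulas of \cref{thm:lower} are very large compared with $k$, so that theorem settles the width only. It would be useful to know the worst-case size as a function of both $k$ and $n$, in particular when $k=O(\log n)$.

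\begin{thebibliography}{99}

\bibitem{BMR26}
C.~Berkholz, M.~Micun and I.~Razgon.
\newblock Restructuring tree decision diagrams.
\newblock arXiv:2609.21842, 2026.

\bibitem{Bodlaender96}
H.~L. Bodlaender.
\newblock A linear-time algorithm for finding tree-decompositions of small treewidth.
\newblock \emph{SIAM J. Comput.}, 25(6):1305--1317, 1996.

\bibitem{BD22}
\'E.~Bonnet and H.~D\'epr\'es.
\newblock Twin-width can be exponential in treewidth.
\newblock arXiv:2204.07670, 2022.

\bibitem{BS17}
S.~Bova and S.~Szeider.
\newblock Circuit treewidth, sentential decision, and query compilation.
\newblock In \emph{PODS}, 2017. arXiv:1701.04626.

\bibitem{Bryant86}
R.~E. Bryant.
\newblock Graph-based algorithms for Boolean function manipulation.
\newblock \emph{IEEE Trans. Computers}, 35(8):677--691, 1986.

\bibitem{CCMMV26}
F.~Capelli, Y.~Choi, S.~Mengel, M.~Mu\~noz and G.~Van den Broeck.
\newblock A canonical generalization of OBDD.
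\newblock arXiv:2604.05537, April 2026. Conference version in \emph{SAT 2026}, LIPIcs 377, 10:1--10:19.

\bibitem{DM02}
A.~Darwiche and P.~Marquis.
\newblock A knowledge compilation map.
\newblock \emph{J. Artif. Intell. Res.}, 17:229--264, 2002.

\bibitem{CS26}
A.~de Colnet and S.~Szeider.
\newblock Factor rank: A canonical algebraic generalization of tree decision diagrams.
\newblock arXiv:2611.10842, 2026.

\bibitem{Kozen92}
D.~Kozen.
\newblock On the Myhill--Nerode theorem for trees.
\newblock \emph{Bull. EATCS}, 47:170--173, 1992.

\bibitem{Razgon14}
I.~Razgon.
\newblock On OBDDs for CNFs of bounded treewidth.
\newblock In \emph{KR}, 2014. arXiv:1308.3829.

\bibitem{Revuz92}
D.~Revuz.
\newblock Minimisation of acyclic deterministic automata in linear time.
\newblock \emph{Theor. Comput. Sci.}, 92(1):181--189, 1992.

\bibitem{SCR26}
M.~Sistla, S.~Chaudhuri and T.~Reps.
\newblock Do CFLOBDDs actually make use of linear structure?
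\newblock arXiv:2605.15552, 2026.

\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:comp}}

\begin{proof}[Proof of \cref{thm:upper}]
Let $X$ be the set of variables. Take a rooted tree decomposition of width $k$ of the primal or incidence graph. For each $x\in X$, attach a new leaf with bag $\{x\}$ to a bag that contains $x$. Duplicate bags until every node has at most two children. The vtree $T$ is obtained by discarding the subtrees that contain no new leaf and suppressing the nodes with one child.

Fix a node $t$ of $T$, and let $B$ be its bag in the modified decomposition. The vertices outside $B$ split into those that occur below $t$ and those that do not, and no edge joins the two parts. A variable outside $B$ is in the first part if and only if it is in $X_t$. Hence, for every clause $c\notin B$, the set $\var(c)\setminus B$ lies inside $X_t$ or inside $X\setminus X_t$. Indeed, these variables form a clique in the primal case and have the common neighbour $c$ in the incidence case.

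Let $F'\subseteq F$. For each $\beta\colon B\to\{0,1\}$, consider the following conditions on $\alpha\in2^X$.
\begin{itemize}
\item For each variable $x\in B$, we have $\alpha(x)=\beta(x)$.
\item Each clause of $F'\setminus B$ is true under $\alpha$ once its variables in $B$ are replaced by their values under $\beta$.
\item Each clause $c\in F'\cap B$ has a true literal over $X_t$ if $\beta(c)=1$, and a true literal over $X\setminus X_t$ if $\beta(c)=0$.
\end{itemize}
An assignment satisfies $F'$ if and only if it meets these conditions for some $\beta$. The condition for any one variable or clause involves only $X_t$ or only $X\setminus X_t$. Thus $F'=\bigvee_\beta(p_\beta\wedge q_\beta)$, with $p_\beta$ over $X_t$ and $q_\beta$ over $X\setminus X_t$. Every $X_t$-subfunction is a disjunction of some of the $q_\beta$, so there are at most $2^{2^{k+1}}$ of them.

For a graph with $N$ vertices and treewidth $k$, a decomposition of width $k$ can be found in time $2^{O(k^3)}N$~\cite{Bodlaender96}. The time bound now follows from \cref{thm:bottomup}.
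\end{proof}

The next construction uses edge clauses in the manner of Razgon's OBDD lower bound~\cite{Razgon14}. A large tree together with a few extra vertices was used in a similar spirit by Bonnet and D\'epr\'es~\cite{BD22} for twin-width. The last step of the proof is a folklore bound on cutwidth.

\begin{proof}[Proof of \cref{thm:lower}]
Put $q=2^k-1$, $w=2^q$ and $h=16(k+1)w+9^q+1$. Let $G$ be the complete ternary tree of height $h$, and use its vertex set $V$ as a set of variables. A vertex $v$ at depth $2i$ gets the colour $\col(v)=1+(i\bmod q)$. Vertices at odd depth have no colour. Let $U$ be a set of $k$ further variables, read in binary as a number $[U]\in\{0,\dots,q\}$. The condition $[U]\neq j$ is a disjunction of $k$ literals, so
\[
F=\bigwedge_{uv\in E(G)}(u\vee v)\ \wedge\bigwedge_{v\text{ coloured}}\bigl(v\vee[U]\neq\col(v)\bigr)
\]
is a CNF formula. Removing $U$ from its primal or incidence graph leaves a tree, so both graphs have treewidth at most $k+1$. Consider the circuit with one input per variable, one $\neg$-gate per variable of $U$, one $\vee$-gate per clause and a single $\wedge$-gate. Removing $U$, the $\neg$-gates and the $\wedge$-gate leaves a tree, so its treewidth is at most $2k+2$.

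Suppose that $\fw(F,T)<w$ for some vtree $T$. We say that an edge of $G$ \emph{leaves} a set if exactly one of its ends is in that set. We call a node $t$ of $T$ \emph{free} if $X_t\cap U=\emptyset$.

\emph{At most $16w$ edges leave any set $X_t$.} Let $v\in V\cap X_t$ have a neighbour in $G$ outside $X_t$. Let $\tau_v\in2^{X_t}$ set $v$ and $U\cap X_t$ to $0$, and everything else to $1$. When the rest of $U$ is set to $0$, the subfunction $F[\tau_v]$ becomes the conjunction of the neighbours of $v$ outside $X_t$. So $F[\tau_v]$ is non-trivial, and vertices that give the same subfunction have a common neighbour. As $G$ has maximum degree $4$, there are at most $4w$ such vertices $v$, and at most $16w$ edges leave $X_t$.

\emph{If $t$ is free, each component of $G[X_t]$ has at most $9^q$ vertices.} Suppose that $X_t$ contains vertices $v_1,\dots,v_q$ of colours $1,\dots,q$. They are pairwise non-adjacent. For $A\subseteq\{1,\dots,q\}$, let $\tau_A\in2^{X_t}$ set the $v_i$ with $i\in A$ to $0$, and everything else to $1$. When the rest of $V$ is set to $1$, the subfunction $F[\tau_A]$ becomes the condition $[U]\notin A$. This gives $w$ distinct non-trivial subfunctions, which is too many. So $X_t$ misses a colour, and it contains no downward path of $2q$ vertices. Each component therefore spans fewer than $2q$ levels and has at most $3^{2q}$ vertices.

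\emph{There is an order on $V$ in which fewer than $h$ edges leave each prefix.} Swap children in $T$ so that the left child of every non-free internal node is non-free. The sets $X_t$ with $t$ a maximal free node partition $V$, and we call them \emph{blocks}. List $V$ block by block from left to right, and list each block component by component.

Consider a prefix that ends in the block $X_t$. The variables to the left of $t$ form a disjoint union of sets $X_s$, where each $s$ is the left child of a proper ancestor of $t$. These nodes $s$ are non-free, so there are at most $k$ of them. An edge that leaves the prefix must leave one of the $X_s$, leave $X_t$, or lie in the component of $G[X_t]$ where the prefix ends. There are at most $16(k+1)w+9^q<h$ such edges.

\emph{No such order exists.} We show by induction on $d$ that every order on a complete ternary tree of height $d$ has a non-empty prefix left by at least $d$ edges. This is trivial for $d=0$. For $d\geq1$, one of the three subtrees of the root, say $H$, contains neither the first nor the last vertex. By induction, some prefix that ends at a vertex of $H$ is left by at least $d-1$ edges of $H$. The path from the first vertex to the last avoids $H$, and one of its edges leaves this prefix too. Taking $d=h$ contradicts the previous step.

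Hence $\fw(F,T)\geq w$ for every $T$, and the bound on TDD width follows from \cref{thm:main}.
\end{proof}

\end{document}
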